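\documentclass[a4paper,11pt]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\newcommand{\ordo}{\mathcal O}
\newcommand{\pass}{\operatorname{pass}}

\title{Linear neural networks are as efficient as ReLU networks\\ in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A neural network whose activation function is the identity computes an affine map over the reals. In floating-point arithmetic, such linear networks are known to be universal. We determine what this universality costs. Every network with ReLU or other piecewise linear activation functions, feedforward or recurrent, is reproduced exactly by a linear network that is larger by only a constant factor. The constant depends on neither the precision $p$ nor the largest exponent $E$ of the binary format, and inputs and outputs are not re-encoded. In saturating arithmetic this holds for all inputs. In IEEE arithmetic it holds for non-negative inputs, and each input of unknown sign costs $\Theta(\log(2E/p))$ further operations. Curved activation functions behave differently: each evaluation needs $\Omega(p)$ operations, and squaring needs $\Theta(p+\log E)$. Thus a piecewise smooth activation function can be removed at a cost independent of the format precisely when it is piecewise linear.
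\end{abstract}

\section{Introduction}

This article asks how much an activation function contributes to a neural network that runs in floating-point arithmetic. Ahvonen, Heiman and Kuusisto \cite{AHK} characterized such networks via Boolean networks. By translating there and back, they showed that any network can be simulated by a \emph{linear} one, in which every activation function is the identity \cite[Theorem 7.6]{AHK}. Activation functions are therefore unnecessary for expressive power.

That result leaves open whether they are necessary for \emph{efficiency}. The translation spreads each number over many nodes that carry one bit each, so the new network does not even accept the same inputs. Its size bound contains the fourth power of the word length. It also relies on saturation, which is unavailable in formats that overflow to infinity. One would expect some loss to be unavoidable, since a rounding error affects the last bit of a number, whereas ReLU keeps or erases the whole number according to its sign.

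We show that only a constant factor is lost. Below, the format is binary with precision $p$ and largest exponent $E$, and we write $q=\lceil\log E\rceil$ and $\lambda=\log(2E/p)$. The network $\cN$ has $N$ nodes, $L$ edges, $n$ input nodes, in-degree at most $\Delta$, and at most $P$ pieces in each activation function. A network \emph{reproduces} $\cN$ if it takes the same inputs in the same format and obtains exactly the same activation values. The \emph{delay} is the number of rounds spent on one round of $\cN$. All constants in our upper bounds are absolute. The first theorem concerns the arithmetic of \cite{AHK}.

\smallskip\noindent
\textbf{Theorem \ref{thm:sat}.} \emph{In saturating arithmetic, every piecewise linear network $\cN$ is reproduced by a linear network with $\ordo(NP)$ nodes, $L+\ordo(NP)$ edges and delay $\ordo(1)$.}
\smallskip

Here each ReLU is replaced by a linear subnetwork of constant size. Without saturation no such subnetwork exists, because telling $x$ from $-x$ takes $\Theta(\lambda)$ operations. Our main observation is that this price has to be paid only at the inputs. The sign of a sum can be found in a constant number of operations once the signs of its two terms are known.

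\smallskip\noindent
\textbf{Theorems \ref{thm:strict} and \ref{thm:sign}.} \emph{If overflow is forbidden, every piecewise linear network $\cN$ is reproduced by a linear network of size $\ordo(L+NP+n\lambda)$. The term $n\lambda$ is necessary in general, and it can be dropped for non-negative inputs.}
\smallskip

In particular, the run of any recurrent ReLU network can be read from the plain iteration $x\mapsto Ax$, carried out in floating-point arithmetic for a sparse matrix $A$ of this size. Upper bounds on the size of floating-point ReLU or step networks transfer to linear networks, and lower bounds for linear networks transfer back.

The results stop exactly at piecewise linear functions. The next theorem applies to the sigmoid, the hyperbolic tangent, GELU and every polynomial of degree at least two.

\smallskip\noindent
\textbf{Theorem \ref{thm:curved} and Corollary \ref{cor:square}.} \emph{Suppose that $f''$ is continuous and non-zero on some interval. Evaluating $f$ to working precision at $n$ arguments takes $\Omega(np)$ operations in a linear network, and even in a ReLU network. For $f(x)=x^2$, computing the correctly rounded values takes $\Theta(n(p+q))$ operations.}
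\smallskip

Table \ref{tab} summarizes the bounds.

\begin{table}[h]
\centering
\caption{The number of linear operations that replace one evaluation of an activation function.}
\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
\textbf{Activation function} & \textbf{With saturation} & \textbf{Without overflow}\\
\hline
ReLU & $\Theta(1)$ & $\Theta(1)$, plus $\Theta(\lambda)$ per network input\\
Piecewise linear, $P$ pieces & $\ordo(P)$ & $\ordo(P)$, plus $\ordo(\lambda)$ per network input\\
Squaring & $\Theta(p+q)$ & $\Theta(p+q)$\\
Any function with a curved piece & $\Omega(p)$ & $\Omega(p)$\\
\hline
\end{tabular}
\end{table}

\textbf{Related work.}
Foerster \cite{Foerster} and Murphy \cite{Murphy} demonstrated that rounding gives linear networks a usable non-linearity. Park et al.\ \cite{PHLP24} studied the expressive power of floating-point ReLU and step networks. Hwang et al.\ \cite{HPLP} proved that many activation functions, the identity among them, allow almost all floating-point functions to be represented exactly. There are versions of this result for arbitrary summation orders \cite{PHLP26}, interval semantics \cite{HLPPS} and fixed-point arithmetic \cite{PPH}. These representation theorems assemble a function from indicator functions. Like the translation in \cite{AHK}, they give networks that grow with the format. We know of no earlier simulation whose overhead is independent of the format.

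Several of our tools are known. Adding and then subtracting a large number is a standard device \cite{Dekker,ROO}, and Lefaucheux et al.\ \cite{LOPS} used absorption to implement zero tests in linear dynamical systems with unbounded exponents. The three operations that extract the leading bit in Lemma \ref{lem:compare} are due to Rump \cite{Rump}. The clock in Lemma \ref{lem:iterate} follows \cite[Theorem 3.2]{AHK}.

Over the reals, a ReLU network needs size $\Omega(\log(1/\varepsilon))$ to approximate a curved function within $\varepsilon$. This is proved by counting linear pieces \cite{LS,Yarotsky}. That argument fails here, since a single rounding can create exponentially many pieces. We instead use rectangles, as Gr\"oger and Tur\'an \cite{GT} did for linear decision trees, and measure their size in a way that makes it cheap to fix an exponent.

\section{Preliminaries}

Logarithms are in base $2$. We write $[\varphi]\in\{0,1\}$ for the truth value of $\varphi$. We let $x^+=\max\{x,0\}=\mathrm{ReLU}(x)$ and $x^-=(-x)^+$, and apply these to vectors coordinatewise.

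\subsection{Floating-point formats}

A \textbf{format} is a set of the form
\[
\cF=\{\,m2^{e-p}\mid m,e\in\mathbb Z,\ |m|<2^p,\ -E'\le e\le E\,\},
\]
where $p\ge3$, $E\ge p+5$ and $E-3\le E'\le E$. Its elements are \textbf{floats}. This covers bfloat16, the IEEE formats binary16, binary32, binary64 and binary128, and the formats $\cF(p,q,2)$ of \cite{AHK} with $p\ge3$ and $2^q\ge p+6$. We do not distinguish $+0$ from $-0$.

The largest float is $M=(1-2^{-p})2^E$, the smallest positive float is $\omega=2^{-E'-p}$, and the smallest positive normalized float is $\nu=2^{p-1}\omega$. The floats in $[0,\nu]$ are the multiples of $\omega$. For $\nu\le 2^j<2^E$, the floats in $[2^j,2^{j+1})$ are the multiples of $2^{j+1-p}$.

The operations $\oplus,\ominus,\otimes$ round the exact result to the nearest float, with ties to even. Rounding is odd and monotone, and $x\ominus y=0$ only if $x=y$. The neighbours of a float $C$ are at distance at least $2^{-p}|C|$ from it. This gives the \textbf{absorption} rule
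\begin{equation}\label{absorb}
C\oplus u=C\qquad\text{whenever }|u|<2^{-p-1}|C|.
\end{equation}

An operation \textbf{overflows} if its result, rounded with no upper limit on the exponent, exceeds $M$ in absolute value. In \textbf{saturating arithmetic} the result is then $\pm M$. In \textbf{strict arithmetic} the computation is undefined. The latter is the right model for linear networks in IEEE arithmetic, since no later addition or multiplication turns an infinity or a NaN into a finite number.

\subsection{Neural networks}

We use the model of \cite{AHK}. A \textbf{neural network} is a directed graph with a weight $w_{uv}\in\cF$ on each edge, and a bias $b_v\in\cF$ and an activation function $\alpha_v$ at each node. Its \textbf{size} is $N+L$. In round $0$, the input nodes hold the input and the other nodes hold fixed initial values. After that,
\[
g_{t+1}(v)=\alpha_v\Big(b_v\oplus\bigoplus_{u\to v}\big(w_{uv}\otimes g_t(u)\big)\Big).
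\]
The sum is evaluated along a balanced binary tree, in a fixed order of the nodes. Other summation orders would only change the term $\log\Delta$ in our delays. We assume $\Delta\ge2$.

An activation function divides $\cF$ into at most $P$ intervals. On each interval it evaluates a polynomial of degree at most $\rho$, using $\ordo(\rho)$ additions and multiplications. The network is \textbf{piecewise linear} if each piece has the form $z\mapsto(a\otimes z)\oplus c$, and \textbf{linear} if every $\alpha_v$ is the identity.

A network $\cN'$ \textbf{reproduces} $\cN$ with \textbf{delay} $D$ and $t_0$ \textbf{precomputation rounds} if each node $v$ of $\cN$ has a counterpart $v'$ with
\[
g'_{t_0+Dt}(v')=g_t(v)
\]
for all $t$, whenever both networks get the same input. In strict arithmetic we require this as long as the run of $\cN$ is defined. This notion uses no encoding, so it is stronger than the equivalence between networks in \cite{AHK} with externally given output rounds.

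A \textbf{feedforward} network is acyclic and is evaluated once, in topological order. One feedforward network reproduces another if it returns the same output on every input for which the other is defined.

\subsection{Circuits}

A \textbf{linear circuit} is an acyclic circuit over $\cF$ whose gates are constants, sums $x\oplus y$ and multiples $c\otimes x$ with a constant $c\in\cF$. A \textbf{branching circuit} may also contain \textbf{comparisons} $[x\le y]$ and \textbf{selections} $\sigma\cdot x$, where the operand $\sigma$ must be $0$ or $1$. The \textbf{size} of a circuit is its number of gates, inputs excluded.

Up to a constant factor in size, linear circuits are the same as feedforward linear networks. Branching circuits can evaluate Boolean gates, since $1\ominus\sigma$ is negation and $\sigma\cdot\sigma'$ is conjunction. They can also perform the \textbf{conditional multiplication}
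\[
\big(c\otimes(\sigma\cdot x)\big)\oplus\big((1\ominus\sigma)\cdot x\big),
\]
which cannot overflow when $\sigma=0$. A piecewise linear activation function with intervals $I_1,\dots,I_P$ is the sum of the terms
\begin{equation}\label{pieces}
\sigma_i\cdot\Big(\big(a_i\otimes(\sigma_i\cdot z)\big)\oplus c_i\Big),\qquad \sigma_i=[z\in I_i],
\end{equation}
of which at most one is non-zero. Hence one round of a piecewise linear network is a branching circuit of size $\ordo(L+NP)$ and depth $\ordo(\log\Delta+\log P)$ that overflows only if the network does.

\section{Arithmetic with linear circuits}

In this section, we remove comparisons and selections from circuits. Unless saturation is mentioned, the constructions cause no overflow of their own, so they work in both arithmetics. We write
\[
\pass(C,u)=(C\oplus u)\ominus C.
\]
This equals $u$ if $C=0$, and it equals $0$ if $C$ absorbs $u$.

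\subsection{Selection and zero tests}

Informally, we erase a number by absorbing it. The largest floats cannot be absorbed, so we first split each float into two smaller ones.

\begin{lemma}\label{lem:select}
The selection $\sigma\cdot x$ and the test $[x=0]$ are computed for all $x\in\cF$ by linear circuits of size $\ordo(1)$.
\end{lemma}

\begin{proof}
Let $h=p+2$, $x_1=2^{-h}\otimes x$ and $x_0=x\ominus(2^h\otimes x_1)$. We claim that
\[
x=2^hx_1+x_0\qquad\text{and}\qquad |x_0|,|x_1|<2^{E-h}.
\]
This is clear if $2^{-h}x$ is a float. Otherwise $|2^{-h}x|<\nu$, and $2^hx_1$ is a multiple of $2^h\omega$ nearest to $x$. Write $x=m2^{e-p}$ as in the definition of $\cF$. Since $x$ is not a multiple of $2^h\omega$, the unit $2^{e-p}$ divides $2^h\omega$. So $x-2^hx_1$ is a multiple of this unit. Its absolute value is at most $|x|$, and therefore it is a float. In this case $|x_0|\le2^{h-1}\omega<1$ and $|x_1|\le\nu<1$, which proves the claim.

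For the selection, let $C=2^{E-1}\otimes(1\ominus\sigma)$. By \eqref{absorb} we have $\pass(C,x_i)=\sigma x_i$ for $i=0,1$. The result is $(2^h\otimes\sigma x_1)\oplus\sigma x_0$.

For the test, let $C_i=2^h\otimes x_i$. If $x_i\ne0$, then $|C_i|\ge2^h\omega$, so $C_i$ absorbs $\omega$. Hence $\pass(C_0,\pass(C_1,\omega))=\omega[x=0]$. We finish by multiplying by $2^{E'-1}$ and then by $2^{p+1}$.
\end{proof}

From now on, linear circuits may use Boolean gates and conditional multiplications at constant cost. They may also test whether $|x|\le\frac12$, since this is equivalent to $\omega\otimes x=0$.

\subsection{Comparing non-negative numbers}

We first compare an absolute value with a power of two.

\begin{lemma}\label{lem:threshold}
Let $s\in\cF$ be a power of two with $s<2^{E-p-2}$, and let $K=3\cdot2^{p-1}s$. For each float $t$ with $|t|\le2^{E-2}$, we have $\pass(K,t)=0$ if and only if $|t|\le s$.
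\end{lemma}

\begin{proof}
There is no overflow, as $K+|t|<5\cdot2^{E-3}<M$. The neighbours of the float $K$ are $K\pm2s$. The integer $K/(2s)=3\cdot2^{p-2}$ is even, so both ties round to $K$.
\end{proof}

The key point is that $s$ need not be a constant. To compare $a$ with $b$, we extract $s$ from $b$, so that the test adjusts itself to the scale of the data.

\begin{lemma}\label{lem:compare}
A linear circuit of size $\ordo(1)$ computes $[a\le b]$ for all floats $a,b\ge0$.
\end{lemma}

\begin{proof}
Assume first that $a,b<2^{E-p-2}$. We compute
\begin{equation}\label{gadget}
\begin{aligned}
y&=(2^{p-1}+1)\otimes b,&\qquad s&=y\ominus\big((1-2^{-p})\otimes y\big),&\qquad K&=(3\cdot2^{p-1})\otimes s,\\
d&=a\ominus b,& t&=s\oplus d,& w&=\pass(K,t).
\end{aligned}
\end{equation}
By Lemma \ref{lem:select}, it suffices to show that $w=0$ exactly when $a\le b$. If $b=0$, then $s=K=0$ and $w=a$, as required.

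Let $b>0$, let $s_0$ be the largest power of two with $s_0\le b$, and let $u=2^{p-1}s_0\ge\nu$. From $s_0\le b\le(2-2^{1-p})s_0$ we get
\[
u+s_0\le(2^{p-1}+1)b<2u+s_0.
\]
The spacing of the floats is $s_0$ in $[u,2u]$ and $2s_0$ just above $2u$. Hence $u<y\le2u$. Then $s_0/2<2^{-p}y\le s_0$, so $(1-2^{-p})y$ rounds to $y-s_0$. This shows that $s=s_0$.

If $a\le b$, then $-2s<d\le0$, and thus $|t|\le s$. If $a>b$, let $\delta$ be the distance from $s$ to the next larger float. Then $a-b\ge\delta$, and both $\delta$ and $s+\delta$ are floats. By monotonicity, $d\ge\delta$ and $t\ge s+\delta$. Lemma \ref{lem:threshold} now gives the claim about $w$.

For arbitrary $a,b\ge0$, we first multiply both by $2^{-p-2}$ if either exceeds $\frac12$. This brings them into the range treated above. It preserves $a\le b$ by monotonicity. It also preserves $a>b$. Indeed, in that case $2^{-p-2}a>2^{-p-3}\ge\nu$, so $a$ is scaled exactly, while $b$ is either scaled exactly or sent to a number at most $\nu$.
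\end{proof}

\begin{remark}
The core of the construction uses rounding alone. With unbounded exponents, and with $d,w$ from \eqref{gadget}, we have for all $a,b\ge0$
\[
\mathrm{ReLU}(a\ominus b)=d\ominus\pass(2^{p+3}\otimes w,\ d).
\]
This takes twelve additions, subtractions and multiplications by constants. By \eqref{absorb}, it suffices to check that $w\ge d/2$ when $a>b>0$. Write $K\oplus t=K+w'$, so that $w'\ge2s$. The spacing above $K+w'$ is at most $2^{1-p}(K+w')<2w'$. Hence $t\le2w'$ and $w\ge t/2\ge d/2$.
\end{remark}

\subsection{Finding and propagating signs}

A number of unknown sign comes with no positive number of the same scale to compare it with. We either saturate it or search for its scale.

\begin{lemma}\label{lem:sign}
The function $x\mapsto x^+$ on $\cF$ has a linear circuit of size $\ordo(1)$ in saturating arithmetic and of size $\ordo(\lambda)$ in strict arithmetic.
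\end{lemma}

\begin{proof}
By Lemma \ref{lem:select}, it suffices to compute $[x>0]$. With saturation, multiply $x$ three times by $2^{E-1}$. Since $2^{3E-3}\omega>M$, the result $y$ is $M$, $0$ or $-M$ according to the sign of $x$. Then $[x>0]=[y\ominus M=0]$.

In strict arithmetic, first multiply $x$ by $2^{-E}$ if $|x|>\frac12$. This preserves the sign, because $2^{-E}\ge\omega$. Now
\[
x=0\qquad\text{or}\qquad 2^{-r}\le|x|\le1,
\]
where $r=E'+p$. Let $k=\lfloor r/2\rfloor$, which is less than $E$. Test whether $|x|\le2^{-k}$ by Lemma \ref{lem:threshold}, and multiply $x$ by $2^k$ if so. This costs $\ordo(1)$ gates and replaces $r$ by $\lceil r/2\rceil$. After $\ordo(\lambda)$ such steps we have $r\le p-1$. Then $x>0$ if and only if $|1\oplus x|>1$, which is one more test of the same kind.
\end{proof}

We can now show that the search is needed only at the inputs.

\begin{theorem}\label{thm:circuit}
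For each branching circuit of size $S$ and depth $d$, there is a linear circuit of size $\ordo(S)$ and depth $\ordo(d)$ that receives the input $x$ together with $x^+$ and returns the output $y$ together with $y^+$. It overflows only if the branching circuit does.
\end{theorem}

\begin{proof}
Along with each value $x$ we keep $x^+$. Then $x^-=x^+\ominus x$ is also available. We have
\[
x\le y\quad\Longleftrightarrow\quad x^+\le y^+\ \text{ and }\ y^-\le x^-,
\]
so Lemma \ref{lem:compare} implements comparisons. Lemma \ref{lem:select} implements selections. It remains to compute the positive part of each new value. This is trivial for constants and comparisons. For the other gates,
\[
(x\oplus y)^+=[-x\le y]\cdot(x\oplus y),\qquad
(\sigma\cdot x)^+=\sigma\cdot x^+,\qquad
(c\otimes x)^+=\begin{cases}c\otimes x^+&\text{if }c\ge0,\\ |c|\otimes x^-&\text{if }c<0.\end{cases}
\]
These identities also hold under saturation. Each gate is thus replaced by $\ordo(1)$ gates.
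\end{proof}

\subsection{Multiplication}

Polynomial activation functions also require products of two variables. We use the shift-and-add algorithm, with one floating-point addition for each bit.

\begin{lemma}\label{lem:mult}
The product $x\otimes y$ has a branching circuit of size $\ordo(p+q)$ that overflows only if the product does.
\end{lemma}

\begin{proof}
Signs and zeros are handled by $\ordo(1)$ gates, so assume that $x,y>0$.
\begin{enumerate}
\item Scaling by $2^j$, where $|j|=\ordo(E)$ and $j$ is given in binary, takes $\ordo(q)$ conditional multiplications. Their constants are $2^{\pm k}$ for the powers of two $k<E$, and the largest $k$ is used $\ordo(1)$ times. By choosing such multiplications greedily with comparisons, we scale $x$ and $y$ exactly to integers $A,B\in[2^{p-1},2^p)$. From the choices made, $\ordo(q)$ Boolean gates compute the integer $g$ with $xy=AB2^g$.

\item We obtain the bits $B_k$ of $B$ by $p$ comparisons and conditional subtractions. Let $A'=A-2^{p-1}$ and $H_0=0$. For $0\le k<2p$, let
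\[
T_k=H_k+B_kA',\qquad H_{k+1}=\lfloor T_k/2\rfloor .
\]
By induction $H_k<2^{p-1}$ and $T_k<2^p$, so these integers are floats. The value $\pass(2^{p-1},T_k/2)$ is an integer nearest to $T_k/2$, and one comparison corrects it to the floor. The numbers $T_k-2H_{k+1}$ are the bits of $A'B$. A Boolean adder then gives the bits of $AB=A'B+2^{p-1}B$. This step takes $\ordo(p)$ gates.

\item Let $\ell$ be the bit length of $AB$ and let $k=\max\{\ell-p,\,-E'-p-g\}$. Apart from overflow, $x\otimes y=R2^g$, where $R$ is $AB$ rounded to a multiple of $2^k$ with ties to even. The bits of $R$ take $\ordo(p+q)$ Boolean gates: replace $k$ by $\min\{k,2p+1\}$, decode it into a one-hot string, and make one pass over the bits of $AB$ from the lowest upwards.

\item Since $R\le 2^{2p}$ has at most $p$ significant bits, summing its bits with suitable weights gives the float $2^{-p}R$ exactly. We scale this by $2^{g+p}$, with all multiplications in the same direction. They are exact unless $x\otimes y$ overflows, in which case saturation gives $M$.\qedhere
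\end{enumerate}
\end{proof}

\section{From neural networks to linear networks}

We now apply the circuits to networks. In each theorem of this section, a feedforward network is reproduced by a feedforward network within the same size bound. For this it suffices to substitute the linear circuits into the network, so the proofs describe the recurrent case.

\subsection{Saturating arithmetic}

\begin{theorem}\label{thm:sat}
In saturating arithmetic, every piecewise linear network is reproduced by a linear network with $\ordo(NP)$ nodes, $L+\ordo(NP)$ edges, delay $\ordo(1)$ and no precomputation.
\end{theorem}

\begin{proof}
Layer $0$ consists of the nodes of the given network. For each such node $v$, layer $1$ contains a node with the bias and the incoming edges of $v$. It computes the argument $z$ of $\alpha_v$. By Lemma \ref{lem:sign} and Theorem \ref{thm:circuit}, each term \eqref{pieces} is computed from $z$ by a linear circuit of constant size. We insert copy nodes so that these circuits are layered and have the same depth. The node $v$ in layer $0$ then sums its terms, with weights $1$ and bias $0$. This sum is exact, since at most one term is non-zero.

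The layers form a cycle of constant length $D$, and each layer reads only the preceding one. By induction, layer $0$ holds $g_t$ in round $Dt$, whatever the initial values of the other layers are.
\end{proof}

\subsection{Strict arithmetic}

Here the circuits have more than constant depth. Layering them could increase their size, and meaningless values in idle layers could overflow. The next lemma avoids both problems.

\begin{lemma}\label{lem:iterate}
Let $\Gamma\colon\cF^n\to\cF^k$ and $\Psi\colon\cF^k\to\cF^k$ be linear circuits of depths $d_0$ and $d$ and total size $S$. There is a linear network of size $\ordo(S+n+k)$ that, on input $x$, holds $\Psi^t(\Gamma(x))$ in round $t_0+Dt$, where $t_0=\ordo(d_0+1)$ and $D=\ordo(d+1)$. It has no biases and has in-degree at most $2$. It overflows by that round only if the evaluation of $\Psi^t(\Gamma(x))$ does.
\end{lemma}

\begin{proof}
We first describe a system of registers that is updated in steps. It has a register for each input, each gate and each of the $k$ state coordinates. The registers of inputs and constants never change. There are also clock bits $\tau_1,\dots,\tau_{d_0+1}$ and $\tau'_1,\dots,\tau'_{d+1}$. A single $1$ travels along the first list and then cycles through the second. A gate of depth $j$ is assigned the clock bit $\tau_j$ in $\Gamma$ and $\tau'_j$ in $\Psi$.

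If a gate has register $r$, clock bit $\tau$, operation $\mathrm{op}$ and operand registers $a,b$, its update is
\[
r\leftarrow\mathrm{op}(\tau\cdot a,\tau\cdot b)\oplus\big((1\ominus\tau)\cdot r\big).
\]
This evaluates the gate when $\tau=1$. When $\tau=0$, it leaves $r$ unchanged and cannot overflow. In the same way, the state registers are loaded from the outputs of $\Gamma$ at $\tau_{d_0+1}$ and from those of $\Psi$ at $\tau'_{d+1}$. They hold $\Psi^t(\Gamma(x))$ after $d_0+1+(d+1)t$ steps.

By Lemma \ref{lem:select}, one step is a linear circuit of size $\ordo(S+n+k)$ and constant depth. Add a register that holds $1$, and replace all constant gates of this circuit by multiples of it. Insert copy gates to make the circuit layered, which costs a constant factor, and identify its last layer with its first. The first layer starts with the initial register contents, and all other layers start at zero. There are no biases, so in each round one layer carries the computation and the others are zero.
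\end{proof}

\begin{theorem}\label{thm:strict}
In strict arithmetic, every piecewise linear network is reproduced by a linear network of size $\ordo(L+NP+n\lambda)$, with delay $\ordo(\log\Delta+\log P)$ and $\ordo(\lambda)$ precomputation rounds. On non-negative inputs, size $\ordo(L+NP)$ and $\ordo(1)$ precomputation rounds suffice.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:circuit} to the branching circuit for one round. This gives a linear circuit $\Psi$ that maps $(g_t,g_t^+)$ to $(g_{t+1},g_{t+1}^+)$. Let $\Gamma$ compute $(g_0,g_0^+)$. For nodes other than inputs, both values are constants. For input nodes we use Lemma \ref{lem:sign}, or simply a copy if the inputs are non-negative. Now apply Lemma \ref{lem:iterate}.
\end{proof}

\begin{remark}\label{rem:scaled}
This construction spends nodes on every edge. For a reasonably scaled feedforward ReLU network, the number of nodes and the depth can also be kept within a constant factor. Suppose that $|b_v|\ge2^{-p}$ at each ReLU node and that its argument $z=b_v\oplus y$ always satisfies $|z|\le2^p$. If $|y|\le|b_v|/2$, then $|z|\ge2^{-p-1}$. Otherwise $y$ and $b_v$ are both multiples of $2^{-2p}$. So $z=0$ or $|z|\ge2^{-2p}$. In the proof of Lemma \ref{lem:sign} we may then replace $2^{-E}$ by $2^{-p}$ and start with $r=2p$. Each ReLU costs $\ordo(1)$ nodes, for inputs of either sign.
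\end{remark}

\subsection{Piecewise polynomial activation functions}

\begin{theorem}\label{thm:poly}
In either arithmetic, every network whose pieces have degree at most $\rho$, where $\rho\ge2$, is reproduced by a linear network of size $\ordo(L+NP\rho(p+q))$.
\end{theorem}

\begin{proof}
In \eqref{pieces}, evaluate the $i$th polynomial at $\sigma_i\cdot z$, using Lemma \ref{lem:mult} for its products. One round becomes a branching circuit of the stated size. Continue as in Theorem \ref{thm:strict}, and note that $n\lambda=\ordo(Nq)$.
\end{proof}

\section{Lower bounds}

We show that the term $n\lambda$ in Theorem \ref{thm:strict} and the factor $p+q$ in Theorem \ref{thm:poly} are necessary for feedforward networks. The bounds are stated for circuits. By unrolling, they also bound the size of a recurrent network multiplied by its running time.

\subsection{The cost of a sign}

Informally, a small circuit can attend to only a few scales. At the other scales, each of its gates behaves as an exact linear or constant function.

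\begin{lemma}\label{lem:scales}
Let $I$ be an interval of $\ell$ integers with $2^e\in\cF$ for all $e\in I$. Consider either
\begin{enumerate}
\item[(a)] a linear circuit that does not overflow when each input has the form $\pm2^e$ with $e\in I$, or
\item[(b)] a branching circuit in saturating arithmetic, where each input has the form $2^e$ with $e\in I$.
\end{enumerate}
Suppose that it has $n$ inputs and size $S<\frac n4\log\frac{\ell}{4p+8}$. Then we can fix all inputs except one, $x_i$, and restrict the exponent of $x_i$ to an interval of at least two integers, so that every gate is constant or proportional to $x_i$. In case (a), both signs of $x_i$ remain allowed.
\end{lemma}

\begin{proof}
We process the gates in topological order. Each input is either fixed or \emph{live}. A live input $x_i$ has an interval $I_i$ of at least $4p+8$ allowed exponents, initially $I$. We maintain that every processed gate is constant or equals $cx_i$ for a live input and a real $c\ne0$. Gates with constant operands need no attention.

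Suppose that the exact result of an arithmetic gate is $\gamma x_i$ with $\gamma\ne0$. If $|\gamma x_i|\le\omega/2$, the gate is $0$. If $|\gamma x_i|\ge\nu$ and there is no overflow, the gate is $\gamma'x_i$, where $\gamma'$ is $\gamma$ rounded to $p$ bits. Overflow occurs only in case (b), and then the gate is constant. These three intervals cover all but at most $p$ exponents. We keep the longest, which has at least $(|I_i|-p)/3$ elements.

Suppose that the gate adds $cx_i$ and a non-zero constant. For all but at most $2p+3$ consecutive exponents, one operand absorbs the other by \eqref{absorb}. We keep the longer of the two remaining intervals, which has at least $|I_i|/2-p-2$ elements.

Suppose that the gate adds $cx_i$ and $c'x_j$ with $i\ne j$. Let $\mu_i,\mu_j$ be the midpoints of $I_i,I_j$. By symmetry, assume that $|c|2^{\mu_i}\ge|c'|2^{\mu_j}$. We keep the exponents greater than $\mu_i+p+1$ in $I_i$ and those at most $\mu_j$ in $I_j$. Then $cx_i$ absorbs $c'x_j$. At least $|I_i|/2-p-2$ and $|I_j|/2$ exponents remain.

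In case (b), all operands have fixed signs. A comparison is already constant if one operand is zero or both are proportional to the same input. Otherwise we restrict the intervals as for an addition, and the sign of the dominating operand decides it. The bit of a selection must be constant, since $cx_i$ takes at least two non-zero values.

Thus each gate shrinks at most two intervals, each to at least a quarter of its length. When an interval drops below $4p+8$ elements, we fix its input to any remaining value. Some interval is shrunk at most $2S/n<\log_4\frac{\ell}{4p+8}$ times, so its input is live at the end. We fix all the others.
\end{proof}

\begin{theorem}\label{thm:sign}
In strict arithmetic, the smallest linear circuit that computes $(x_1^+,\dots,x_n^+)$ on $\cF^n$ has size $\Theta(n\lambda)$.
\end{theorem}

\begin{proof}
Lemma \ref{lem:sign} gives the upper bound. The format contains $E+E'+p\ge2E$ powers of two. On $\{2^e,-2^e\}$, the function $x^+$ is neither constant nor proportional to $x$. By Lemma \ref{lem:scales}(a), the size is at least $\frac n4\log\frac{E}{2p+4}\ge\frac n4(\lambda-3)$. It is also at least $n$.
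\end{proof}

\subsection{The cost of curvature}

Informally, we write the input as a sum $a+b$ and look for a large rectangle of pairs $(a,b)$ on which every gate has the form $u(a)+v(b)$. A curved function is far from this form on every large rectangle. The difficulty is that a rounding can be put into this form only once its exponent is known, and fixing an exponent may discard most pairs. However, the exponent depends only on $a+b$, so fixing it discards a similar share of the sums. We therefore count pairs \emph{per sum}.

\begin{theorem}\label{thm:curved}
Let $f''$ be continuous and non-zero on a compact interval $J$ of positive length. There is a constant $r_0$, depending only on $f$ and $J$, such that the following holds for every format and every $r\le p$. If a branching circuit, in either arithmetic, maps each $x\in(J\cap\cF)^n$ to a vector $y$ with $|y_i-f(x_i)|\le2^{-r}$ for all $i$, then its size is at least $n(r-r_0)/76$.
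\end{theorem}

\begin{proof}
A circuit that is correct in strict arithmetic is also correct with saturation, so we assume the latter. Choose a positive integer $j$ and a multiple $\xi$ of $2^{-j}$ such that
\[
[\xi,\xi+2^{-j}]\subseteq J\subseteq(-2^j,2^j)\qquad\text{and}\qquad |f''|\ge4^{-j}\text{ on }J.
\]
Let $r_0=4j+12$ and assume that $r>r_0$. Put $k=\lfloor r/2\rfloor-j-2$ and $m=2^{k-j-1}$. For $a,b\in\{0,\dots,m-1\}^n$, we run the circuit on the input
\[
x_i=\xi+2^{-k}(a_i+b_i).
\]
These numbers lie in $J$, and they are floats because $j+k\le p$.

A real function on a rectangle $A\times B$ is \textbf{additive} if it has the form $u(a)+v(b)$. The \textbf{weight} of the rectangle is
\[
\Phi(A,B)=\frac{|A|\,|B|}{|A+B|},\qquad\text{where }A+B=\{a+b\mid a\in A,\ b\in B\}.
\]
The full rectangle has weight at least $(m/2)^n$, and inputs and constants are additive on it. We process the gates in topological order. We claim that each can be made additive by passing to a subrectangle and losing a factor of at most $2^{19}$ in weight.

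\emph{Inequalities.} An inequality between additive functions can be rearranged as $u(a)\ge v(b)$ or its negation. Let $\mu$ and $\mu'$ be medians of $u$ and $v$. If $\mu\ge\mu'$, keep the $a$ with $u(a)\ge\mu$ and the $b$ with $v(b)\le\mu'$. Otherwise keep those with $u(a)\le\mu$ and $v(b)\ge\mu'$. The truth value is now constant, and we say that the inequality has been \emph{decided}. At least a quarter of the pairs remain and $A+B$ does not grow, so the loss is at most $4$. This handles comparisons. For a selection $\sigma\cdot x$, we decide $\sigma\ge1$.

\emph{Exponents.} Consider a sum or a multiple. Its exact result $z$ is additive, and it is also a function of $a+b$. Decide $z\ge0$. Since rounding is odd, we may assume that $z\ge0$ throughout. Decide $z\ge M$ and $z\ge\nu$. If $z\ge M$, the gate is constant. If $z<\nu$, the spacing of the floats is fixed, and we go on to the next paragraph. Otherwise, write $z=u(a)+v(b)$ with $\min v=0$. Then $u>0$ and $v\ge0$. Decide $u\ge v$. We assume that it holds, as the other case is symmetric. Partition $A$ into the non-empty sets
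\[
A_e=\{\,a\in A\mid 2^e\le u(a)<2^{e+1}\,\}.
\]
On $A_e\times B$ we have $2^e\le z<2^{e+2}$. Since $z$ depends only on $a+b$, each element of $A+B$ lies in at most two of the sets $A_e+B$. Therefore
\[
\sum_e|A_e+B|\le2|A+B|,\qquad\text{while}\qquad\sum_e|A_e|\,|B|=|A|\,|B|.
\]
Hence $\Phi(A_e,B)\ge\Phi(A,B)/2$ for some $e$. We pass to that rectangle and decide $z\ge2^{e+1}$.

\emph{Rounding.} The gate now rounds $z=u(a)+v(b)$ to the nearest multiple of one fixed $\delta$, with ties to even multiples. This operation commutes with translation by $2\delta$. Let $u'(a),v'(b)\in[0,2\delta)$ be the remainders of $u(a),v(b)$ modulo $2\delta$. The gate equals $(u-u')+(v-v')$ plus the rounded value of $u'+v'$. The last term lies in $\{0,\delta,\dots,4\delta\}$, and deciding four inequalities makes it constant. The gate is then additive. We have decided at most nine inequalities and made one partition, so the loss is at most $2\cdot4^9=2^{19}$. This proves the claim.

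For a circuit of size $S$, we end with a rectangle of weight at least $2^{-19S}(m/2)^n$ on which all outputs are additive. Suppose that for some $i$ there are $a,a'\in A$ and $b,b'\in B$ with $a_i\ne a_i'$ and $b_i\ne b_i'$. Take the alternating sum over the four corners $(a,b),(a',b),(a',b'),(a,b')$. For $y_i$ this sum is zero. For $f(x_i)$ it is a double integral of $f''$, which has constant sign, so its absolute value is at least $4^{-j}4^{-k}\ge16\cdot2^{-r}$. This contradicts the error bound.

Thus in each coordinate, $A$ or $B$ is constant. It follows that $|A|\,|B|\le m^n$, and so $\Phi(A,B)\le\min\{|A|,|B|\}\le m^{n/2}$. Comparing the two bounds on the weight gives $S\ge n(\log m-2)/38$. Finally, $\log m\ge r/2-2j-4$.
\end{proof}

\begin{corollary}\label{cor:square}
In either arithmetic, the smallest linear circuit that computes $(x_1\otimes x_1,\dots,x_n\otimes x_n)$ wherever it is defined has size $\Theta(n(p+q))$. The same holds for branching circuits.
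\end{corollary}

\begin{proof}
The upper bound follows from Lemmas \ref{lem:sign} and \ref{lem:mult} and Theorem \ref{thm:circuit}. The size is at least $n$, and Theorem \ref{thm:curved} with $J=[\frac12,1]$ and $r=p$ improves this to $\Omega(np)$. At least $E-1$ exponents satisfy $|e|\le(E-1)/2$, and for these the square of $2^e$ is a float. On two such inputs, $x^2$ is neither constant nor proportional to $x$. Lemma \ref{lem:scales}(b) therefore gives size at least $\frac n4\log\frac{E-1}{4p+8}$. Together these bounds give $\Omega(n(p+q))$.
\end{proof}

The classification now follows. Let $f$ be twice continuously differentiable on each of finitely many intervals that partition the real line. If $f''$ vanishes on all of them, then $f$ is piecewise linear, and Theorems \ref{thm:sat} and \ref{thm:strict} remove it at constant cost per node. Otherwise Theorem \ref{thm:curved} applies on some interval. Every implementation of $f$ with error at most $2^{-p/2}$ on that interval then costs $\Omega(p)$ operations per evaluation, even when many evaluations are made together.

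\section{Conclusion}

In binary floating-point arithmetic with rounding to nearest, piecewise linear activation functions save at most a constant factor in network size, apart from finding the signs of the inputs. That task takes a constant number of operations per input with saturation and $\Theta(\lambda)$ without it. Curved activation functions can save a factor proportional to the precision, and for a fixed piecewise polynomial the saving is at most proportional to the word length.

Two questions remain open. In strict arithmetic we preserve the number of nodes, as opposed to the total size, only under the scaling assumption of Remark \ref{rem:scaled}, and we do not know whether some such assumption is needed once the signs of the inputs are given. It would also be interesting to classify the curved activation functions among themselves, up to simulation with constant overhead.

\end{document}
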